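# Independence in Deep Transfer Learning: Rigidity and Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent transfer methods supplement a pretrained representation $h(X)\in\mathbb R^r$ of an input $X\in\mathbb R^d$ with a residual $Q(X)$ that must be statistically independent of it. The intended benefit, that $Q$ depends on fewer than $d$ variables, has so far been assumed. This paper proves it for neural networks and disproves it for Lipschitz functions.

First, under Gaussian or Gaussian mixture inputs, independent ReLU networks of any size have orthogonal gradients almost everywhere. The residual therefore depends on only $d-r$ linear coordinates on each linear region of $h$. Second, a single global projection suffices for generic ReLU representations without flat faces under Gaussian input, and for all polynomial networks. Third, independence improves the minimax squared error from $m$ downstream samples from $m^{-2/(2+d)}$ to $m^{-2/(2+d-r)}$ over Lipschitz ReLU residuals of unbounded size. Over all Lipschitz residuals it gives no improvement, although ReLU networks are dense in that class.

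## 1 Introduction

Transfer learning reuses a representation trained on abundant upstream data for a downstream task with few labels. Its benefit is well understood when the representation contains everything the new task needs (Tripuraneni et al., 2020; Du et al., 2021). Otherwise a residual must be learned from the downstream sample, and that residual determines the cost of transfer. Xu et al. (2025) show that an unconstrained residual preserves the rate of learning from scratch.

Jiao et al. (2024) aim for a better rate by making the residual independent of the representation. They express this constraint through the further assumption $Q(x)=q(Ax)$, where $A$ has $d^*$ rows, and obtain a rate governed by $d^*$. Ge et al. (2025) use the same constraint with nonlinear heads. In both papers the low complexity of the residual is a hypothesis. It is not derived from independence.

Whether independence forces such structure is an old question. Kagan et al. (1973) asked whether independent polynomials of a Gaussian vector depend on orthogonal subspaces. Affirmative answers cover nonnegative convex polynomials (Hargé, 2005) and certain sums of squares (Malicet et al., 2016). Üstünel and Zakai (1989) characterized independence of two multiple Wiener integrals by orthogonality of their gradients. These results use convexity or the Wiener chaos structure, and general networks have neither.

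For piecewise affine maps, the closest work concerns identifiability of generators. Kivva et al. (2022) assume weak injectivity, and Wu (2026) assumes that every affine branch is invertible. In both settings the output density is locally a finite sum of Gaussian densities, which are linearly independent. A network that reduces dimension is different: the weights of that sum become transcendental functions, namely Gaussian measures of moving polyhedra.

This leaves three questions.

- (i) What does a constraint on the distribution of a network's output imply about the network?
- (ii) Does independence from an $r$-dimensional representation remove $r$ dimensions from the residual?
- (iii) Does it improve the downstream minimax rate?

We answer all three. Firstly, the output law of every ReLU network with Gaussian mixture input determines the law of its Jacobian Gram matrix. Independence therefore becomes a pointwise identity between Jacobians (Theorem 1). Secondly, we derive the index model of Jiao et al. (2024) from their independence constraint: region by region for ReLU networks (Theorem 2), and globally for generic ReLU networks without flat faces and for polynomial networks (Theorems 3 and 4). Finally, we find the minimax rates, and show that the gain exists for ReLU residuals but not for general Lipschitz ones (Theorem 5).

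Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples that mark their limits, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $Df$ is the Jacobian of $f$. The density of $N(\mu,\Sigma)$ is $\varphi_{\mu,\Sigma}$, and $\varphi$ is the standard one. A polyhedron is a finite intersection of closed half-spaces. Positive constants $c,C$ may change from line to line.

### 2.1 Transfer learning with an independent residual

The downstream sample consists of $m$ independent copies of $(X,Y)$. The regression model of Jiao et al. (2024) is

$$
Y=f^*(X)+\varepsilon,\qquad f^*=F_T h^*+Q^*,\qquad Q^*(X)\perp\!\!\!\perp h^*(X). \tag{1}
$$

Here $h^*:\mathbb R^d\to\mathbb R^r$ is learned upstream and $F_T$ is a row vector. Upstream, $h^*(X)$ is required to have the same law in every domain, with independent uniform coordinates. Their additional index assumption is

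$$
Q^*(x)=q^*(A^*x),\qquad A^*\in\mathbb R^{d^*\times d}. \tag{2}
$$

We do not assume (2).

### 2.2 Function class and measure

**Piecewise affine maps.** A map is piecewise affine if $\mathbb R^d$ is a finite union of polyhedra with disjoint interiors, and the map is affine on each interior. ReLU networks compute exactly the continuous piecewise affine maps (Arora et al., 2018).

**Faces and cells.** Each input of a ReLU network has a pattern that records the sign, in $\{-,0,+\}$, of every hidden pre-activation. The closure of the set of inputs with a given pattern is a *face*. The faces form a polyhedral complex, and the network is affine on each (Grigsby and Lindsey, 2022). A face of full dimension is a *cell*.

**Distance covariance.** For $U\in\mathbb R^r$ and $V\in\mathbb R$, with characteristic functions denoted by $\psi$, the squared distance covariance (Székely et al., 2007) is

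$$
\mathcal V[U,V]=c_r\int\frac{|\psi_{U,V}(t,s)-\psi_U(t)\psi_V(s)|^2}{\|t\|^{r+1}|s|^2}\,dt\,ds,
$$

where $c_r>0$ is a normalizing constant. It is the penalty used in practice to enforce the independence in (1).

## 3 Main results

### 3.1 Results for upstream training

We begin with the class of input laws.

**Assumption 1** (Input law). (A1) The input $X$ has a latent label $J$, taking finitely many values, such that

$$
\mathbb P(J=j,\,X\in dx)=w_j\,\mathbf 1_{K_j}(x)\,\varphi_{\mu_j,\Sigma_j}(x)\,dx .
$$

Here $w_j>0$, $\Sigma_j$ is positive definite, and $K_j$ is a polyhedron with nonempty interior, possibly $\mathbb R^d$.

**Remark 1.** This covers Gaussians, Gaussians conditioned on $[0,1]^d$, and all finite Gaussian mixtures. The label need not be observed.

For a piecewise affine map $f$, define its *type*

$$
T_f=\Big(f(X)+Df(X)(\mu_J-X),\ \ Df(X)\,\Sigma_J\,Df(X)^\top\Big).
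$$

These are the mean and covariance that the active affine branch of $f$ would have under the untruncated component $J$.

**Theorem 1** (Rigidity). *Let $X$ and $\tilde X$ satisfy (A1), possibly with different laws and dimensions. Let $f,\tilde f,g$ be piecewise affine maps.*

*(a) If $f(X)$ and $\tilde f(\tilde X)$ have the same law, then so do $(f(X),T_f)$ and $(\tilde f(\tilde X),T_{\tilde f})$.*

*(b) If $f(X)\perp\!\!\!\perp g(X)$, then*

$$
Df(X)\,\Sigma_J\,Dg(X)^\top=0\quad\text{almost surely}. \tag{3}
$$

**Remark 2.** There is no condition on width, depth, rank or injectivity, and no exceptional set of weights. For standard Gaussian input, part (a) says that the law of a scalar ReLU network determines the law of $\|\nabla f(X)\|$, and hence its Lipschitz constant. The converse of (b) fails, as $\max(X_1,X_2)$ and $\min(X_1,X_2)$ show.

Theorem 1 applies to each upstream constraint in Section 2.1.

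**Corollary 1** (Upstream constraints). *Let $h$ be a ReLU network.*

*(a) Disentanglement. Let $X=\phi(Z)$ for a ReLU network $\phi$. Suppose the coordinates of $Z$ are independent, and each is a finite mixture of nondegenerate Gaussians whose variances are not all equal. Put $f=h\circ\phi$. If two coordinates $f_a(Z)$ and $f_b(Z)$ are independent, then $\partial_if_a\cdot\partial_if_b=0$ almost everywhere for every $i$.*

*(b) Distribution matching. Under (A1), no coordinate of $h(X)$ is uniform on $[0,1]$. If $X$ is a nondegenerate Gaussian and $h(X)$ is Gaussian, then $h$ is affine.*

*(c) Invariance. If $h(X)$ has the same law under $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$, where $0\prec\Sigma_1\prec\Sigma_2$, then $h$ is constant.*

**Remark 3.** Part (a) is a nonlinear, local form of the Darmois–Skitovich theorem: independent features do not use the same source at the same point. Part (b) shows that exact uniformity needs a reparametrization that is not piecewise affine. An injective reparametrization does not affect independence, and Theorem 5 allows one.

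### 3.2 Results for downstream prediction

The first result derives (2) on each cell of the representation.

**Theorem 2** (Dimension reduction on cells). *Let $h:\mathbb R^d\to\mathbb R^r$ and $Q:\mathbb R^d\to\mathbb R$ be ReLU networks.*

*(a) Assume (A1), that $h(X)$ has a density, and that $Q(X)\perp\!\!\!\perp h(X)$. Let $G$ be a cell of $h$, with Jacobian $H_G$, such that $G\cap K_j$ has nonempty interior. Let $A\in\mathbb R^{(d-r)\times d}$ have orthonormal rows and satisfy $A\Sigma_jH_G^\top=0$. Then $Q(x)=q(Ax)$ on $G\cap K_j$ for some function $q$.*

*(b) Let $X$ be $N(\mu,\Sigma)$, with $\Sigma\succ0$, conditioned on $[0,1]^d$. Fix the two architectures and a bound on all weights and biases. There are $C,\kappa>0$ such that all such networks satisfy*

$$
\mathbb E\,\|Dh(X)\,\Sigma\,\nabla Q(X)\|^2\le C\,\mathcal V[h(X),Q(X)]^{\kappa}.
$$

**Remark 4.** The regions and projections in (a) depend only on $h$ and the input law, however large $Q$ is. Part (b) shows that the conclusion is stable under the distance covariance penalty. Its constants are not explicit, and Example 3 shows that they must depend on the architecture.

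To obtain one global projection, let $B\in\mathbb R^{k\times d}$ and $A\in\mathbb R^{(d-k)\times d}$ together form an orthogonal matrix. Let $h(x)=g_\theta(Bx)$. Here $g_\theta$ is a fully connected ReLU network of any depth, with weights and biases $\theta$ and at least $k$ units in its first hidden layer.

**Assumption 2** (No flat faces). (A2) The first coordinate of $g_\theta$ is nonconstant on every face of positive dimension.

**Theorem 3** (A single projection for ReLU networks). *Let $X\sim N(0,I_d)$. For Lebesgue-almost every $\theta$ satisfying (A2), and for every ReLU network $Q$,*

$$
Q(X)\perp\!\!\!\perp h(X)\quad\Longleftrightarrow\quad Q(x)=q(Ax)\ \text{ for some } q .
$$

**Remark 5.** Here independence is equivalent to (2), with $d^*=d-k$. One feature that reads $k$ directions removes all $k$ from the residual. In particular, if $k=d$, only constant residuals remain. Condition (A2) holds for almost all output weights when the last hidden layer is an injective function of the input of $g_\theta$. Example 2 shows that flat faces can destroy the conclusion.

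For polynomial networks, a single projection exists without any genericity, and under much less than independence.

**Theorem 4** (A single projection for polynomial networks). *Let $X$ be a finite mixture of nondegenerate Gaussians on $\mathbb R^d$. Let $h:\mathbb R^d\to\mathbb R^r$ and $Q$ be polynomial, and suppose $h(X)$ has a density. If $\mathbb E[Q(X)^2\mid h(X)]$ is bounded, in particular if $Q(X)\perp\!\!\!\perp h(X)$, then $Q(x)=q(Ax)$ for some $A\in\mathbb R^{(d-r)\times d}$.*

**Remark 6.** Linear $h$ shows that $d-r$ is optimal. Theorem 4 does not decide the question of Kagan et al. (1973). It proves, for all polynomials, the dimension bound that an affirmative answer would give.

We turn to rates.

**Assumption 3** (Downstream model).

- (A3) $X$ is $N(0,I_d)$ conditioned on $[0,1]^d$. The noise $\varepsilon\sim N(0,1)$ is independent of $X$, $\|F_T\|\le1$, and $1\le r<d$.
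- (A4) $h^*=\Psi\circ h$. Here $h$ is a ReLU network of a given architecture, $h(X)$ has a density on $\mathbb R^r$, and $\Psi$ is a continuous injection of $h([0,1]^d)$ into $[0,1]^r$.

Let $\mathcal L$ be the class of 1-Lipschitz functions from $[0,1]^d$ to $[-1,1]$. Let $\mathcal N\subset\mathcal L$ consist of those computed by a ReLU network of any size. Write $\mathcal L_\perp$ and $\mathcal N_\perp$ for the subclasses with $Q(X)\perp\!\!\!\perp h^*(X)$.

Let $\hat h$ be any $[0,1]^r$-valued upstream estimate, independent of the downstream sample. Its transfer error is

$$
\eta=\mathbb E\min_{\|F\|\le1}\|F\hat h-F_Th^*\|^2_{L^2(\mathbb P_X)} .
$$

**Theorem 5** (Minimax rates for the downstream task). *Suppose Assumption 3 holds.*

*(a) There is an estimator, using only $\hat h$, the downstream sample and the architecture of $h$, such that*

$$
\sup_{Q^*\in\mathcal N_\perp}\mathbb E\,\|\hat f-f^*\|^2_{L^2(\mathbb P_X)}\le C\Big(\eta+m^{-\frac{2}{2+d-r}}\Big).
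$$

*The constant depends only on that architecture.*

*(b) Let $h(x)=(x_1,\dots,x_r)$, with $\Psi$ chosen so that $h^*(X)$ is uniform on $[0,1]^r$. Let $\mathfrak R_m(\mathcal Q)$ be the minimax squared $L^2(\mathbb P_X)$ risk over $Q^*\in\mathcal Q$ when $h^*$ and $F_T$ are known. Then*

$$
\mathfrak R_m(\mathcal N_\perp)\asymp m^{-\frac{2}{2+d-r}},\qquad
\mathfrak R_m(\mathcal N)\asymp\mathfrak R_m(\mathcal L_\perp)\asymp\mathfrak R_m(\mathcal L)\asymp m^{-\frac{2}{2+d}} .
$$

**Remark 7.** Neither independence nor the ReLU structure improves the rate alone. Together they remove exactly $r$ dimensions. For $r=d-1$ the rate is $m^{-2/3}$ in every ambient dimension. For general Lipschitz residuals, (2) is a real additional assumption. The estimator in (a) is least squares over a finite net. We make no computational claim for it, and no claim about the penalized estimator of Jiao et al. (2024).

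## 4 Three examples

**Example 1: the input law matters.** If $X_1,X_2$ are independent standard exponentials, then $\min(X_1,X_2)\perp\!\!\!\perp X_1-X_2$. Their gradients are not almost surely orthogonal for any fixed inner product. So Theorem 1 does not extend to arbitrary inputs.

**Example 2: flat faces matter.** Let $X\sim N(0,I_2)$ and $h(x)=\max(x_1,0)$. Let $\Lambda\ge0$ be a tent function supported on $[1,2]$. We apply the classical two-point rearrangement to $\Lambda(x_2)$:

$$
Q(x)=\begin{cases}\max\{\Lambda(x_2),\Lambda(-x_1)\},&x_1+x_2\ge0,\\ \min\{\Lambda(x_2),\Lambda(-x_1)\},&x_1+x_2<0.\end{cases}
$$

This function is continuous and piecewise affine. The reflection $x\mapsto(-x_2,-x_1)$ swaps both the half-planes and the two values, so $Q(X)$ has the law of $\Lambda(X_2)$.

On $\{x_1\ge0\}$ we have $Q(x)=\Lambda(x_2)$. Hence $Q(X)$ has that same law given $X_1=t>0$, and by subtraction also given $X_1\le0$. Thus $Q(X)\perp\!\!\!\perp h(X)$. But the support of $Q$ is L-shaped and contains no line, so $Q$ is not a function of one linear coordinate.

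**Example 3: Lipschitz residuals keep their full dimension.** Let $\xi$ be $\frac12$-Lipschitz on $[0,1]^{d-1}\times[0,\frac12]$, with $\xi(u,0)=\xi(u,\frac12)=0$. For $t\in[0,1]$, let $R_\xi(u,t)$ be the unique $s\in[0,\frac12]$ such that

$$
t=s+\xi(u,s)\ \text{ if }t\le\tfrac12,\qquad t=1-s+\xi(u,s)\ \text{ if }t\ge\tfrac12 .
$$

The set $\{t:R_\xi(u,t)\ge s\}$ is an interval of length $1-2s$ for every $u$. So, for $U$ uniform on $[0,1]^d$, the variable $R_\xi(U)$ is independent of $(U_1,\dots,U_{d-1})$.

The defining equations show that $R_\xi$ is 1-Lipschitz in $u$ and 2-Lipschitz in $t$. They also give

$$
\|R_\xi-R_{\xi'}\|_\infty\le2\|\xi-\xi'\|_\infty,\qquad \|R_\xi-R_{\xi'}\|_{L^1}=2\|\xi-\xi'\|_{L^1}. \tag{4}
$$

The equality holds because two monotone graphs enclose the same area as their inverses.

Under (A3), obtain $U$ by applying the marginal distribution function to each coordinate of $X$. This map is 2-Lipschitz, so $Q_\xi(X)=R_\xi(U)/6$ defines a member of $\mathcal L_\perp$ for $h(x)=(x_1,\dots,x_r)$.

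Now choose $\xi$ depending on $u_1$, and interpolate $Q_\xi$ linearly on finer and finer regular triangulations. The resulting networks are uniformly Lipschitz and have $\mathcal V\to0$. By weak lower semicontinuity, $\mathbb E(\partial_1Q)^2$ stays away from zero. Thus Theorem 2(b) has no version that is uniform in network size.

## 5 Conclusion

For ReLU and polynomial networks with Gaussian-type inputs, independence from a representation is a structural constraint. It yields the index model that earlier analyses postulated. For ReLU residuals it removes $r$ dimensions from the minimax rate, while for general Lipschitz residuals it removes none.

The gain comes from the Jacobian identity (3), which a dependence penalty cannot enforce uniformly over large networks. This suggests penalizing (3) directly. Explicit constants in Theorem 2(b), and a description of all input laws for which rigidity holds, remain open.

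---

# Supplementary Material

Section A proves the results of Section 3.1, and Section B proves those of Section 3.2. Section C states the cited results (T1)–(T5).

## A Proofs of Section 3.1

### A.1 Separation of Gaussian pieces

Call a real polynomial a *letter* if it has degree exactly two and zero constant term. For words $w$ in these letters, define entire functions by

$$
I_\emptyset=1,\qquad I_{\lambda w}(t)=\int_0^te^{\lambda(s)}I_w(s)\,ds .
$$

Let $\mathcal O$ be their real span. The first lemma adapts the standard argument for independence of iterated integrals (Chen, 1977; Deneufchâtel et al., 2011). Its last step comes from Liouville's proof that the Gaussian integral is not elementary.

**Lemma 1.** *The functions $e^pI_w$, where $p$ ranges over real polynomials with zero constant term and $w$ over words, are linearly independent over the rational functions.*

*Proof.* Suppose $\sum c_{p,w}e^pI_w=0$ is a nontrivial finite relation. Choose one that minimizes the largest word length $j$ occurring in it, and then the number of terms of length $j$. After dividing by one coefficient and its exponential, we may assume $c_{0,w_0}=1$ for some word $w_0$ of length $j$.

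Differentiation gives a relation with coefficients

$$
\tilde c_{p,w}=c'_{p,w}+p'c_{p,w}+\sum_\lambda c_{p-\lambda,\,\lambda w}.
$$

The last sum is empty when $|w|\ge j$. So no new term of length at least $j$ appears, and $\tilde c_{0,w_0}=0$. By minimality, every $\tilde c_{p,w}$ vanishes.

For $|w|=j$, this says that $c_{p,w}e^p$ is constant, so $c_{p,w}=0$ unless $p=0$. If $j=0$, the relation reads $1=0$.

Otherwise write $w_0=\lambda_0v$ and $c=c_{\lambda_0,v}$. The equation $\tilde c_{\lambda_0,v}=0$ becomes

$$
c'+\lambda_0'c=-1 .
$$

A complex pole of $c$ would give the left side a pole of higher order, so $c$ is a polynomial. The left side is then zero or has degree $\deg c+1\ge1$. This is a contradiction. ∎

**Lemma 2.** *Let $Z$ be a standard Gaussian vector, let $n_1,\dots,n_M$ be vectors, and let $\ell_1,\dots,\ell_M$ be affine functions of $t\in\mathbb R$. Put*

$$
\pi(t)=\mathbb P\big(\langle n_i,Z\rangle\le\ell_i(t)\text{ for all }i\big).
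$$

*After finitely many points are removed from $\mathbb R$, the function $\pi$ agrees on each remaining interval with an element of $\mathcal O$.*

*Proof.* We use induction on $M$, the case $M=0$ being trivial. A constraint with $n_i=0$ multiplies $\pi$ by a step function, so we may assume $\|n_i\|=1$ for all $i$. If $(n_i,\ell_i)=(n_l,\ell_l)$ for some $i\ne l$, drop one constraint. If $(n_i,\ell_i)=-(n_l,\ell_l)$, then $\pi=0$.

In the remaining case, the bounding hyperplanes are distinct for all but finitely many $t$. Where they are distinct, the probability has continuous partial derivatives in the thresholds, obtained by conditioning on $\langle n_i,Z\rangle$. With $\rho_{il}=\langle n_i,n_l\rangle$, we get

$$
\pi'=\sum_i\ell_i'\,\varphi(\ell_i)\,\pi_i,\qquad
\pi_i=\mathbb P\big(\langle n_l-\rho_{il}n_i,Z\rangle\le\ell_l-\rho_{il}\ell_i\ \text{ for all }l\ne i\big).
$$

The induction hypothesis applies to each $\pi_i$. If $\ell_i'\ne0$, then $\varphi(\ell_i)$ is a constant multiple of $e^\lambda$ for a letter $\lambda$. Integrating on each interval proves the claim. ∎

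A *Gaussian piece* of type $(b,MM^\top)$ is a measure of the form $\mathbb P(Z\in K,\ MZ+b\in\cdot\,)$. Here $Z$ is standard Gaussian of any dimension and $K$ is a polyhedron. Let $\mathcal M_\tau$ be the real span of the pieces of type $\tau$.

**Lemma 3.** *Suppose $\nu_\tau\in\mathcal M_\tau$ for finitely many distinct types, and $\sum_\tau\nu_\tau=0$. Then every $\nu_\tau=0$.*

*Proof.* First consider measures on $\mathbb R$. Elements of $\mathcal M_{(b,0)}$ are multiples of the point mass at $b$, while all other types give absolutely continuous measures. So the terms of variance zero vanish separately.

For $\sigma=\|a\|>0$, the piece $\mathbb P(Z\in K,\ \langle a,Z\rangle+b\in\cdot\,)$ has density

$$
\varphi_{b,\sigma^2}(t)\;\mathbb P\big(Z^\perp+(t-b)a/\sigma^2\in K\big),
$$

where $Z^\perp$ is the projection of $Z$ onto $a^\perp$. The second factor has the form in Lemma 2. Hence, on each interval of a finite partition, $\nu_\tau$ has density

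$$
e^{\lambda_\tau}u_\tau,\qquad u_\tau\in\mathcal O,\quad \lambda_\tau(t)=\frac{2bt-t^2}{2\sigma^2}. \tag{5}
$$

The letters $\lambda_\tau$ are distinct. The relation $\sum e^{\lambda_\tau}u_\tau=0$ extends from the interval to $\mathbb R$ by analyticity. Lemma 1 gives $u_\tau=0$ for every $\tau$.

In higher dimension, the map $y\mapsto\langle\zeta,y\rangle$ sends $\mathcal M_{(b,\Gamma)}$ into $\mathcal M_{(\langle\zeta,b\rangle,\,\zeta^\top\Gamma\zeta)}$. The projected types are distinct for $\zeta$ outside a proper algebraic set. By the one-dimensional case, the Fourier transform of each $\nu_\tau$ vanishes at all such $\zeta$. It vanishes everywhere by continuity. ∎

### A.2 Proof of Theorem 1

(a) Partition the probability space according to $J$ and the polyhedron on which $f$ is affine. Suppose $f(x)=Hx+b$ on one such polyhedron. Substituting $x=\mu_j+\Sigma_j^{1/2}z$ shows that the law of $f(X)$, restricted to that event, is $w_j$ times a Gaussian piece. Its type is $(H\mu_j+b,H\Sigma_jH^\top)$, which is the value of $T_f$ on the event. Therefore

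$$
\nu_\tau=\mathbb P(f(X)\in\cdot\,,T_f=\tau)-\mathbb P(\tilde f(\tilde X)\in\cdot\,,T_{\tilde f}=\tau)\in\mathcal M_\tau .
$$

These measures sum to zero, so each vanishes by Lemma 3.

(b) Let $(X',J')$ be an independent copy of $(X,J)$. The pair $(X,X')$ satisfies (A1) with block diagonal covariances. So the type of the map $(x,x')\mapsto(f(x),g(x'))$ has a zero off-diagonal block. By independence, $(f(X),g(X'))$ has the law of $(f(X),g(X))$. By (a), the type of $(f,g)$ also has a zero off-diagonal block almost surely. That block is the left side of (3). ∎

### A.3 Proof of Corollary 1

(a) The vector $Z$ is a Gaussian mixture whose components are indexed by all tuples $(j_1,j_2,\dots)$. Each component has full support and covariance $\mathrm{diag}(\sigma^2_{i,j_i})$. By (3), almost everywhere and for every tuple,

$$
\sum_i\sigma^2_{i,j_i}\,\partial_if_a\,\partial_if_b=0 .
$$

Change one index $j_i$ so that the variance changes, and subtract.

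(b) A uniform coordinate would give $\sum e^{\lambda_\tau}u_\tau=1$ on an interval, by (5). This contradicts Lemma 1.

For the second claim, we may take $X$ standard and consider one coordinate $f$, with $f(X)\sim N(b,\sigma^2)$. Comparing $f$ with $b+\sigma x_1$ in Theorem 1(a) gives $\|\nabla f\|^2=\sigma^2$ almost surely. Let $f_n$ be the Hermite components of $f$. Since $f$ is Lipschitz,

$$
\sum_{n\ge1}\mathbb Ef_n^2=\operatorname{Var}f=\mathbb E\|\nabla f\|^2=\sum_{n\ge1}n\,\mathbb Ef_n^2 .
$$

So $f_n=0$ for $n\ge2$.

(c) By Theorem 1(a), the maximum of $\operatorname{tr}(H_G\Sigma_sH_G^\top)$ over the cells $G$ is the same for $s=1,2$. Since $\Sigma_1\prec\Sigma_2$, every $H_G$ is zero. ∎

## B Proofs of Section 3.2

### B.1 Proof of Theorem 2

(a) The matrix $H_G$ has rank $r$, since otherwise $h(X)$ would give positive mass to a proper affine subspace. Thus $\ker A$ is the range of $\Sigma_jH_G^\top$. By (3), the derivatives of $Q$ along $\ker A$ vanish almost everywhere on $G\cap K_j$. This set is convex and $Q$ is Lipschitz, so $Q$ depends only on $Ax$ there.

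(b) There are $N$ and $R$, depending only on the architectures and the weight bound, with the following property. The cube can be cut into at most $N$ simplices, on each of which $(h,Q)$ is affine with coefficients bounded by $R$.

Let $\Omega$ be the set of all lists of $N$ ordered simplices in the cube, each carrying such an affine map. We require nonnegative orientation, disjoint interiors and total volume one, and we allow degenerate simplices. In terms of vertices and coefficients, $\Omega$ is compact and semialgebraic. Each of its points defines a piecewise affine pair $(h,Q)$, possibly discontinuous.

Consider the functions on $\Omega$ given by

$$
\mathcal E=\mathbb E\|Dh\,\Sigma\,\nabla Q\|^2,\qquad M_{\alpha,l}=\operatorname{Cov}\big(h(X)^\alpha,Q(X)^l\big),
$$

where $\alpha$ is a multi-index and $l\ge1$. Pulling each integral back to the standard simplex shows that they are restrictions of entire functions.

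If all $M_{\alpha,l}$ vanish, the bounded variables $h(X)$ and $Q(X)$ are independent. Then $\mathcal E=0$ by Theorem 1(b), which does not require continuity. By (T1), finitely many of the $M_{\alpha,l}$ have the same common zeros in $\Omega$ as the whole family. By (T2), $\mathcal E\le C(\sum M_{\alpha,l}^2)^\kappa$, with the sum taken over this finite set.

Finally, choose smooth compactly supported $\chi_1,\chi_2$ that agree with the two monomials on the uniformly bounded ranges of $h$ and $Q$. Fourier inversion, suitably normalized, gives

$$
M_{\alpha,l}=\int\hat\chi_1(t)\hat\chi_2(s)\big(\psi_{h,Q}(t,s)-\psi_h(t)\psi_Q(s)\big)\,dt\,ds .
$$

The Cauchy–Schwarz inequality yields $M_{\alpha,l}^2\le C\,\mathcal V[h(X),Q(X)]$. ∎

### B.2 Proof of Theorem 3

Write $g$ for the first coordinate of $g_\theta$. On a face $G\subset\mathbb R^k$, there is a unique expression $g(v)=b_G+\langle a_G,v\rangle$ with $a_G$ parallel to $G$. Put $\tau_G=(b_G,\|a_G\|^2)$.

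Condition (A2) says that $a_G\ne0$ when $\dim G\ge1$. By Lemma 4 below, we may assume that these faces have distinct $\tau_G$. We may also assume that the first weight matrix has rank $k$, so that no face contains a line.

One implication follows from $AX\perp\!\!\!\perp BX$. For the other, use the coordinates $(v,w)=(Bx,Ax)$. Let $W=AX$, and let $Q'$ have the law of $Q(X)$. Let $\gamma_G$ be the measure with density $e^{-\|v\|^2/2}$ with respect to volume on $G$. For $\dim G\ge1$, define a signed measure on $\mathbb R^2$ by

$$
\Delta_G(\phi)=\int_G\mathbb E\big[\phi(g(v),Q(v,W))-\phi(g(v),Q')\big]\,d\gamma_G(v).
$$

Split $G\times\mathbb R^{d-k}$ into polyhedra on which $Q$ is affine. The first term becomes a positive combination of Gaussian pieces, whose types have first marginal $\tau_G$ and off-diagonal entry $\partial_{a_G}Q$. The second term is a combination of pieces with first marginal $\tau_G$ and off-diagonal entry zero. Lemma 3 now gives two facts.

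1. A relation $\sum_Gc_G\Delta_G=0$ forces every $c_G\Delta_G=0$, because the $\tau_G$ are distinct.
2. If $\Delta_G=0$, the pieces with $\partial_{a_G}Q\ne0$ have no mass. By continuity, $Q(\cdot,w)$ is then constant along every segment of $G$ parallel to $a_G$, for every $w$.

Independence says that the $\Delta_G$ sum to zero over the cells. By fact 1, $\Delta_G=0$ for each cell.

We pass to lower dimensions by induction. Suppose $\Delta_G=0$ and $\dim G\ge2$. Let $G'$ range over the facets of $G$, with outer unit normals $n_{G'}$ within $G$.

For a smooth compactly supported $\phi(t,y)$, apply the divergence theorem on $G$ to the field $a_G\,\phi(g,Q)\,e^{-\|v\|^2/2}$. By fact 2, no derivative of $Q$ appears. Do the same with $Q'$ in place of $Q$, subtract, and take expectations. This gives

$$
\sum_{G'}\langle a_G,n_{G'}\rangle\,\Delta_{G'}(\phi)=\Delta_G\big(\|a_G\|^2\partial_t\phi-(t-b_G)\phi\big)=0 .
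$$

No coefficient on the left vanishes, since $\langle a_G,n_{G'}\rangle=0$ would imply $\tau_{G'}=\tau_G$. By fact 1, every $\Delta_{G'}=0$. Hence $\Delta_G=0$ for all faces of positive dimension.

Now fix $w$, and take any $v$ in a face $G$ of positive dimension. Since $G$ contains no line, moving along $a_G$ or $-a_G$ reaches a face of lower dimension. By fact 2, the move does not change $Q(\cdot,w)$. Repeating it, we reach a vertex.

There are finitely many vertices, so the continuous function $Q(\cdot,w)$ takes finitely many values on $\mathbb R^k$. It is therefore constant. ∎

**Lemma 4.** *For almost every $\theta$, distinct faces on which $g$ is nonconstant have distinct $\tau_G$.*

*Proof.* For a pattern $s$, let $z_i^s$ and $g^s$ be the affine pre-activations and output obtained by keeping exactly the units with sign $+$ active. If $s$ occurs, its face has affine hull

$$
L_s=\{v:z_i^s(v)=0\text{ whenever }s_i=0\}.
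$$

Fix $s\ne s'$. Consider the parameters for which both patterns occur, $g$ is nonconstant on both faces, and the two pairs $\tau_G$ agree. This set is semialgebraic. Suppose it has positive measure, so that it contains an open ball $\mathcal B$.

*Step 1: on $\mathcal B$, we have $L_s=L_{s'}$, and $g^s=g^{s'}$ on this space.* Precomposing with $v\mapsto\mu+\Sigma^{1/2}v$ changes only the first layer. For $(\mu,\Sigma)$ near $(0,I)$, the parameter stays in $\mathcal B$. The new value of $b_G$ is $g^s(\Pi_s^\Sigma\mu)$, where $\Pi^\Sigma_s$ projects onto $L_s$ in the inner product given by $\Sigma^{-1}$. Hence $g^s\circ\Pi_s^\Sigma=g^{s'}\circ\Pi_{s'}^\Sigma$ for all $\Sigma$ near $I$.

The function $g^s\circ\Pi_s^\Sigma$ is the unique affine extension of $g^s|_{L_s}$ whose gradient $c$ has $\Sigma c$ parallel to $L_s$. Since $a_G\ne0$, every $c$ near $a_G$ satisfies $\Sigma c=a_G$ for some symmetric $\Sigma$ near $I$.

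So an open set of affine extensions of $g^s|_{L_s}$, and hence all of them, also extend $g^{s'}|_{L_{s'}}$. The converse holds by symmetry. Differences of these extensions are exactly the affine functions vanishing on $L_s$, which proves the claim.

*Step 2: a contradiction.* Let $i$ be a unit on which $s$ and $s'$ differ, in the earliest possible layer. Then $z_i^s=z_i^{s'}$. Neither sign is zero, because $L_s=L_{s'}$. Say $s_i=+$ and $s_i'=-$.

Since $g$ is nonconstant on the face of $s$, every hidden layer has a unit that is active in $s$. Let $l$ be such a unit in the next layer, or the output if there is no next hidden layer. Let $\omega(\theta)$ be the sum, over the $s$-active paths from $l$ to the output, of the products of their weights. This is a nonzero polynomial. Choose $\theta\in\mathcal B$ with $\omega(\theta)\ne0$, and a point $v$ with pattern $s$.

Vary the weight from $i$ to $l$. Neither $L_{s'}$ nor $g^{s'}$ changes, because $i$ is inactive in $s'$. By Step 1, $g^s(v)$ does not change either. But its derivative is $z_i^s(v)\,\omega(\theta)\ne0$. ∎

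### B.3 Proof of Theorem 4

We tilt the input by a high power of a function of $h$. An uncertainty principle, like the one behind Simon (1983), then shows that the tilted mass cannot escape in directions on which $Q$ depends.

Let $V=\{v:\partial_vQ\equiv0\}$, and let $\Pi$ project onto $V^\perp$. We must show that $\dim V\ge r$.

Suppose $\dim V<r$. The coordinates of $h|_V$ are then algebraically dependent. So there is a nonzero polynomial $F$ such that $P=F\circ h$ vanishes on $V$. Since $h(X)$ has a density, $P\not\equiv0$, and so $D=\deg P\ge1$.

The hypothesis gives

$$
\mathbb E[P^{2n}Q^2]\le C\,\mathbb E[P^{2n}]\qquad\text{for all }n. \tag{6}
$$

Some mixture component satisfies (6) for infinitely many $n$. Restrict to this component and these $n$, and make the component standard Gaussian by an affine change of variables. In the new coordinates $P$ vanishes on a translate of $V$, so

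$$
|P(x)|\le C(1+\|\Pi x\|)(1+\|x\|)^{D-1}. \tag{7}
$$

Put $Z_n=\mathbb EP^{2n}$ and $u_n=P^n\sqrt{\varphi/Z_n}$, so that $\int u_n^2=1$.

*Step 1: the mass escapes.* Choose a unit vector $e$ at which the top homogeneous part of $P$ is nonzero. For large $n$, we have $|P|\ge cn^{D/2}$ on the unit ball about $\sqrt n\,e$. This ball has Gaussian measure at least $\exp(-Cn)$, so

$$
Z_n^{1/n}\ge cn^D. \tag{8}
$$

Also, $1+\|X\|$ has $L^p$ norm at most $C\sqrt p$. By (7) and (8), for each fixed $R$,

$$
\int_{\|\Pi x\|\le R}u_n^2\le\Big(\frac{C_R\,n^{D-1}}{cn^D}\Big)^n\longrightarrow0. \tag{9}
$$

*Step 2: the energy is bounded.* Let $S=\|\nabla P\|^2-P\Delta P$, which has degree at most $2D-2$. Expanding $\int\Delta(P^{2n}\varphi)=0$ gives

$$
4\int\|\nabla u_n\|^2=d+\frac{2n}{Z_n}\,\mathbb E[P^{2n-2}S].
$$

By Hölder's inequality and (8),

$$
\mathbb E[P^{2n-2}|S|]\le Z_n^{1-1/n}\,Cn^{D-1}\le CZ_n/n .
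$$

Together with (6), this shows that

$$
\int\big(\|\nabla u_n\|^2+Q^2u_n^2\big)\le C. \tag{10}
$$

*Step 3: bounded energy prevents escape.* Tile $\mathbb R^d$ by cubes $K$ of side $\epsilon$, and let $M_K=\sup_K|Q|$. The polynomials of degree at most $\deg Q$ with sup norm one on the unit cube form a compact set, and each has a null zero set. After rescaling, it follows that $|Q|\ge cM_K$ on a set $E\subset K$ of at least half the volume of $K$.

Average the inequality $u(x)^2\le2|u(x)-u(y)|^2+2u(y)^2$ over $y\in E$, and apply Poincaré's inequality. This gives

$$
\int_Ku_n^2\le C\epsilon^2\int_K\|\nabla u_n\|^2+CM_K^{-2}\int_KQ^2u_n^2 .
$$

For fixed $\epsilon$, Lemma 5 below shows that $M_K\to\infty$ as the distance from $K$ to $V$ grows. Sum over the cubes meeting $\{\|\Pi x\|>R\}$ and use (10). Taking $\epsilon$ small and then $R$ large gives

$$
\int_{\|\Pi x\|>R}u_n^2\le\tfrac12 .
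$$

This contradicts (9). ∎

The following fact is due to Hörmander (1955). We include its short proof.

**Lemma 5.** *If the polynomials $Q(x_n+\cdot)$ have bounded coefficients, then $x_n$ stays within bounded distance of $V$.*

*Proof.* Let $E_i$ be the span of the derivatives of $Q$ of order at least $\deg Q-i$. Let $V_i=\{v:\partial_vR=0\text{ for all }R\in E_i\}$. Then $V_0=\mathbb R^d$ and $V_{\deg Q}=V$.

Suppose $x_n$ stays within bounded distance of $V_i$, and let $v_n$ be its projection onto $V_i$. The translates $Q(v_n+\cdot)$ are still bounded. For $R\in E_{i+1}$ we have $\partial_{v_n}^2R=0$, so $\partial_{v_n}R=R(v_n+\cdot)-R$ is bounded.

The linear map sending $v\in V_i$ to $\partial_v|_{E_{i+1}}$ has kernel $V_{i+1}$. So $v_n$, and hence $x_n$, stays within bounded distance of $V_{i+1}$. Induction completes the proof. ∎

### B.4 Proof of Theorem 5

(a) The number of cells of $h$, and the number of half-spaces defining each, are bounded in terms of the architecture. Independence from $h^*(X)$ is the same as independence from $h(X)$. So by Theorem 2(a), each $Q^*\in\mathcal N_\perp$ satisfies

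$$
Q^*(x)=\sum_G\mathbf 1_G(x)\,q_G(A_Gx)\quad\text{almost everywhere on the cube}, \tag{11}
$$

where $A_G$ has $d-r$ orthonormal rows.

Near an interior point $x_0$ of $G\cap[0,1]^d$, we have $q_G(y)=Q^*(x_0+A_G^\top(y-A_Gx_0))$. Thus $q_G$ is locally 1-Lipschitz on a convex open set, and hence 1-Lipschitz there. Extend it to a 1-Lipschitz function from $\mathbb R^{d-r}$ to $[-1,1]$.

Consider all functions of the form (11), with the half-spaces, the matrices and the $q_G$ free. Perturbing the normalized parameters of a half-space by $\epsilon^2$ changes its indicator by $O(\epsilon)$ in $L^2(\mathbb P_X)$. Perturbing $A_G$ by $\epsilon$ changes $q_G(A_Gx)$ by $O(\epsilon)$. Together with (T3), this gives a uniformly bounded $\epsilon$-net in $L^2(\mathbb P_X)$ with log-cardinality at most

$$
C\epsilon^{-(d-r)}+C\log(1/\epsilon)\le C\epsilon^{-(d-r)} .
$$

Let $\hat f$ be the least squares estimator over the functions $F\hat h+Q$, where $Q$ lies in this net and $F$ lies in an $\epsilon$-net of the unit ball. Applying (T4) conditionally on $\hat h$ gives

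$$
\mathbb E\|\hat f-f^*\|^2_{L^2(\mathbb P_X)}\le C\big(\eta+\epsilon^2+\epsilon^{-(d-r)}/m\big).
$$

Take $\epsilon=m^{-1/(2+d-r)}$.

(b) The upper bound for $\mathcal N_\perp$ is part (a) with $\hat h=h^*$. The other upper bounds follow from (T3) and (T4) applied to $\mathcal L$.

For the lower bounds, place order $\delta^{-p}$ disjoint pyramids $\frac12(\delta-\|\cdot-z\|_\infty)_+$ inside a fixed box in $\mathbb R^p$. Their subsums are ReLU networks, are $\frac12$-Lipschitz, and are bounded by $\delta$. By (T5)(i), there are $\exp(c\delta^{-p})$ subsums with pairwise $L^1$ distance at least $c\delta$.

The density of $X$ is bounded above and below on the cube. So (T5)(ii), with $\delta$ a small multiple of $m^{-1/(2+p)}$, gives the lower bound $c\,m^{-2/(2+p)}$ for any class containing a family with these distances and this cardinality.

For $\mathcal N$ and $\mathcal L$, use the subsums with $p=d$. For $\mathcal N_\perp$, use subsums in the last $p=d-r$ coordinates, which are independent of $h^*(X)$.

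For $\mathcal L_\perp$, take subsums $\xi$ on $[0,1]^{d-1}\times[0,\frac12]$, so that $p=d$, and use the functions $Q_\xi$ of Example 3. By (4), their pairwise $L^2(\mathbb P_X)$ distances lie between $c\delta$ and $C\delta$. The same bound therefore applies. ∎

## C Theorems cited in the proofs

**(T1)** (Noether property; Grauert and Remmert, 1984, Chapter 5.) On a compact subset of $\mathbb C^n$, the common zeros of any family of entire functions are the common zeros of a finite subfamily.

**(T2)** (Łojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4.) Let $u,v$ be real analytic near a compact semialgebraic set $\Omega$. If every zero of $v$ in $\Omega$ is a zero of $u$, then $|u|\le C|v|^\kappa$ on $\Omega$ for some $C,\kappa>0$.

**(T3)** (van der Vaart and Wellner, 1996, Theorem 2.7.1.) On a bounded convex subset of $\mathbb R^p$, the 1-Lipschitz functions bounded by one have an $\epsilon$-net in sup norm with log-cardinality at most $C\epsilon^{-p}$.

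**(T4)** (Schmidt-Hieber, 2020, Lemma 4.) Consider regression with standard Gaussian noise. Let $f^*$ and all members of a finite class $\mathcal F$ be bounded by $M$. The least squares estimator over $\mathcal F$ satisfies

$$
\mathbb E\|\hat f-f^*\|^2_{L^2(\mathbb P_X)}\le C_M\Big(\min_{f\in\mathcal F}\|f-f^*\|^2_{L^2(\mathbb P_X)}+\frac{1+\log|\mathcal F|}{m}\Big).
$$

**(T5)** (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5.)

(i) For $N\ge8$, the set $\{0,1\}^N$ contains at least $2^{N/8}$ points at pairwise Hamming distance at least $N/8$.

(ii) In regression with standard Gaussian noise, let $f_0,\dots,f_M$, with $M\ge2$, have pairwise $L^2(\mathbb P_X)$ distances at least $s$. If $m\|f_i-f_0\|^2_{L^2(\mathbb P_X)}\le\frac15\log M$ for all $i$, then the minimax squared risk over this family is at least $cs^2$.
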